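# A short proof of cost convergence for control parametrization with a continuous inequality constraint on the state and the control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an optimal control problem with continuously differentiable data, dynamics of linear growth, bounded controls, and a continuous inequality constraint on the state and the control. Suppose that an optimal control exists and is the endpoint of a segment of strictly feasible controls. Loxton, Teo, Rehbock, & Yiu (2009) proved that the best cost attainable by piecewise constant controls with $p$ pieces then converges to the minimum cost as $p\to\infty$. We give a short, self-contained proof under the same assumptions. A strictly feasible control is sampled on a uniform grid, and the constraint at each time is compared with the constraint at the sampling time. No uniform approximation of the control is needed. The proof also covers fixed switching times and, with one additional step, the corresponding problem with measurable controls.

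*Key words:* Optimal control, Control parametrization, Mixed constraints, Convergence.

## 1 Introduction

The operating limits of a controlled process usually apply throughout its motion, as in the transfer of containers by crane (Sakawa & Shindo (1982)) and the scheduling of chemotherapy (Martin (1992)). Such limits appear in an optimal control problem as continuous inequality constraints. Optimality conditions for these problems are surveyed by Hartl, Sethi, & Vickson (1995), but solutions must generally be computed numerically.

Control parametrization does this by optimizing over a finite-dimensional family of controls, typically piecewise constant ones (Goh & Teo (1988), Teo, Goh, & Wong (1991)). Its justification requires the resulting costs to approach the true minimum. Teo & Jennings (1989) treated constraints on the state alone. Loxton, Teo, Rehbock, & Yiu (2009) allowed the control to enter the constraint, and their Theorem 6.2 is the subject of this paper. More recently, Bourdin & Trélat (2023) proved cost convergence on prescribed partitions for problems with terminal constraints, under hypotheses that include convexity and normality. They do not treat running state constraints.

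The proof of Loxton et al. (2009) compares the constraint values of a control and its approximation *at the same time*. The two controls must therefore be uniformly close. To arrange this, the authors prove a separate approximation theorem, which averages the control over partitions containing all of its discontinuities. They combine this theorem with two lemmas from Teo et al. (1991), a doubly indexed sequence of controls, and the monotonicity of the approximate costs in the number of pieces. They note that the argument does not extend to measurable controls. We are not aware of an essentially different proof of their theorem.

In this paper, we compare the constraint values *at different times*. If the approximation holds a sampled value $\mathbf u(s)$ on a short interval, then at each time $t$ in that interval its control value is exactly the one used by $\mathbf u$ at time $s$. Only the states differ, and they are close whenever the controls are close in $L^1$ and $t$ is close to $s$. The uniform approximation theorem, the adapted partitions, and the monotonicity argument all become unnecessary. What remains is one Gronwall lemma, which we prove, and a short direct argument.

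The individual ingredients are known. Moving the optimal control along a strictly feasible segment is the device used by Teo & Jennings (1989) and Loxton et al. (2009). The Gronwall estimates are standard (see Chapter 6 of Teo et al. (1991)). Sample-and-hold approximation is classical, and $L^1$ approximation of measurable controls on arbitrary fine partitions appears, for example, in Bourdin & Trélat (2021). Our contribution is the use of the shifted comparison to preserve the constraint.

## 2 Problem formulation

We work in the setting of Loxton et al. (2009). Fix $T>0$, $\mathbf x^0\in\mathbb R^n$, and a nonempty compact box $\Upsilon\subset\mathbb R^r$. An *admissible control* is a piecewise continuous function $\mathbf u:[0,T]\to\mathbb R^r$ whose values lie in $\Upsilon$ almost everywhere. The set of admissible controls is denoted by $\mathcal U$. The state is governed by

$$\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t),\mathbf u(t)),\quad t\in[0,T],\qquad \mathbf x(0)=\mathbf x^0. \tag{2.1}$$

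We are also given a constraint function $h:\mathbb R^n\times\mathbb R^r\to\mathbb R$ and a terminal cost $\Phi:\mathbb R^n\to\mathbb R$. The following conditions are in force throughout.

**Assumption 2.1.** Each of $\mathbf f$, $h$, and $\Phi$ is of class $C^1$.

**Assumption 2.2.** For some $L_1>0$, we have $\|\mathbf f(\mathbf x,\boldsymbol\gamma)\|\le L_1(1+\|\mathbf x\|)$ on $\mathbb R^n\times\Upsilon$.

By the standard Carathéodory theory, (2.1) then has a unique absolutely continuous solution $\mathbf x(\cdot|\mathbf u)$ on $[0,T]$ for every measurable $\mathbf u$ with values in $\Upsilon$ almost everywhere. A control $\mathbf u\in\mathcal U$ is *feasible* if

$$h(\mathbf x(t|\mathbf u),\mathbf u(t))\ge0\quad\text{for almost all }t\in[0,T]. \tag{2.2}$$

It is *strictly feasible* if (2.2) holds with $0$ replaced by some positive constant. We write $\mathcal F$ and $\mathring{\mathcal F}$ for the sets of feasible and strictly feasible controls, respectively.

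**Problem P.** Minimize $J(\mathbf u):=\Phi(\mathbf x(T|\mathbf u))$ over $\mathbf u\in\mathcal F$.

## 3 Problem approximation

For an integer $p\ge1$, take heights $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^p\in\Upsilon$ and times $0=\tau_0\le\tau_1\le\dots\le\tau_p=T$. Put $\mathcal I_i:=[\tau_{i-1},\tau_i)$ for $i<p$ and $\mathcal I_p:=[\tau_{p-1},T]$. These parameters define an admissible control

$$\mathbf v(t)=\boldsymbol\sigma^i,\quad t\in\mathcal I_i,\quad i=1,\dots,p. \tag{3.1}$$

Let $\mathcal F^p$ be the set of feasible controls of the form (3.1).

**Problem P$^p$.** Minimize $J(\mathbf v)$ over $\mathbf v\in\mathcal F^p$.

We write

$$J_p^*:=\inf\{J(\mathbf v):\mathbf v\in\mathcal F^p\},\qquad \inf\emptyset:=+\infty.$$

A solution $\mathbf u^{p,*}$ of Problem P$^p$ is called a *suboptimal control* for Problem P. Thus, $J(\mathbf u^{p,*})=J_p^*$.

**Remark 3.1.** This is Problem P$^p$ of Loxton et al. (2009), stated in terms of controls rather than parameters (see their equation (3.4)). Both the heights and the switching times are free.

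## 4 Convergence of the suboptimal controls

Write $\|\mathbf u\|_1:=\int_0^T\|\mathbf u(t)\|\,dt$. We use Gronwall's inequality in the following form: if $\varphi$ is continuous, $a,b\ge0$, and $\varphi(t)\le a+b\int_0^t\varphi$ on $[0,T]$, then $\varphi\le ae^{bT}$ on $[0,T]$.

**Lemma 4.1.** There is a constant $C>0$ such that, for all $\mathbf u,\mathbf v\in\mathcal U$, $s,t\in[0,T]$, and $\boldsymbol\gamma\in\Upsilon$,

$$|J(\mathbf v)-J(\mathbf u)|\le C\|\mathbf v-\mathbf u\|_1, \tag{4.1}$$

$$|h(\mathbf x(t|\mathbf v),\boldsymbol\gamma)-h(\mathbf x(s|\mathbf u),\boldsymbol\gamma)|\le C\big(\|\mathbf v-\mathbf u\|_1+|t-s|\big). \tag{4.2}$$

**Proof.** By Assumption 2.2 and Gronwall's inequality applied to $1+\|\mathbf x(t|\mathbf u)\|$, every trajectory stays in the closed ball $\Psi$ of radius $(1+\|\mathbf x^0\|)e^{L_1T}$ about the origin. On the compact convex set $\Psi\times\Upsilon$, choose $L>0$ that bounds $\|\mathbf f\|$ and is a Lipschitz constant for $\mathbf f$, $h$, and $\Phi$. Subtracting the integrated forms of (2.1) gives

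$$\|\mathbf x(t|\mathbf v)-\mathbf x(t|\mathbf u)\|\le L\|\mathbf v-\mathbf u\|_1+L\int_0^t\|\mathbf x(\eta|\mathbf v)-\mathbf x(\eta|\mathbf u)\|\,d\eta.$$

Gronwall's inequality and the bound $\|\dot{\mathbf x}\|\le L$ now yield

$$\|\mathbf x(t|\mathbf v)-\mathbf x(s|\mathbf u)\|\le Le^{LT}\|\mathbf v-\mathbf u\|_1+L|t-s|.$$

Both estimates follow with $C=L^2e^{LT}$. $\square$

The remaining hypothesis is Assumption 6.1 of Loxton et al. (2009).

**Assumption 4.1.** For each optimal control $\mathbf u^*$ of Problem P, some $\bar{\mathbf u}\in\mathring{\mathcal F}$ satisfies $\mathbf u^*+\omega(\bar{\mathbf u}-\mathbf u^*)\in\mathring{\mathcal F}$ for all $\omega\in(0,1]$.

We can now prove their Theorem 6.2.

**Theorem 4.1.** Let Assumptions 2.1, 2.2, and 4.1 hold, and let $\mathbf u^*$ be an optimal control for Problem P. Then $J_p^*\to J(\mathbf u^*)$ as $p\to\infty$. In particular, any suboptimal controls $\mathbf u^{p,*}$ satisfy

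$$\lim_{p\to\infty}J(\mathbf u^{p,*})=J(\mathbf u^*).$$

**Proof.** Fix $\omega\in(0,1]$ and put $\mathbf u:=\mathbf u^*+\omega(\bar{\mathbf u}-\mathbf u^*)$. Since $\mathbf u\in\mathring{\mathcal F}$, there are $m>0$ and a set $\mathcal E\subset[0,T]$ of full measure on which $\mathbf u(s)\in\Upsilon$ and $h(\mathbf x(s|\mathbf u),\mathbf u(s))\ge m$.

For each $p$, take $\tau_i=iT/p$, pick any points $s_i\in\mathcal I_i\cap\mathcal E$, and set

$$\mathbf v^p(t):=\mathbf u(s_i),\quad t\in\mathcal I_i,\quad i=1,\dots,p.$$

As $|t-s_i|\le T/p$ on $\mathcal I_i$, we have $\mathbf v^p(t)\to\mathbf u(t)$ wherever $\mathbf u$ is continuous. By bounded convergence,

$$\|\mathbf v^p-\mathbf u\|_1\to0. \tag{4.3}$$

For every $i$ and every $t\in\mathcal I_i$, inequality (4.2) with $s=s_i$ and $\boldsymbol\gamma=\mathbf v^p(t)=\mathbf u(s_i)$ gives

$$h(\mathbf x(t|\mathbf v^p),\mathbf v^p(t))\ge m-C\big(\|\mathbf v^p-\mathbf u\|_1+T/p\big).$$

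Hence $\mathbf v^p\in\mathcal F^p$ for all large $p$. Using $\mathcal F^p\subset\mathcal F$, (4.1), and (4.3), we obtain

$$J(\mathbf u^*)\le\liminf_{p\to\infty}J_p^*\le\limsup_{p\to\infty}J_p^*\le\lim_{p\to\infty}J(\mathbf v^p)=J(\mathbf u)\le J(\mathbf u^*)+C\omega\|\bar{\mathbf u}-\mathbf u^*\|_1.$$

Letting $\omega\to0$ completes the proof. $\square$

**Remark 4.1.** The proof never moves the switching times. The theorem therefore remains true if they are fixed at $iT/p$. It also holds for any prescribed partitions into intervals of positive length whose mesh tends to zero: replace $T/p$ by the mesh.

The proof of the main theorem is now complete, and the rest of this section contains supplements. The first is Theorem 6.3 of Loxton et al. (2009), originally proved by contradiction using Egoroff's theorem.

**Theorem 4.2.** Under the hypotheses of Theorem 4.1, suppose that $\mathbf u^{p,*}\to\hat{\mathbf u}$ almost everywhere, where $\hat{\mathbf u}$ is piecewise continuous. Then $\hat{\mathbf u}$ solves Problem P.

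**Proof.** Since $\Upsilon$ is compact, $\hat{\mathbf u}\in\mathcal U$ and $\|\mathbf u^{p,*}-\hat{\mathbf u}\|_1\to0$. For almost every $t$, feasibility of $\mathbf u^{p,*}$ and (4.2) give

$$h(\mathbf x(t|\hat{\mathbf u}),\mathbf u^{p,*}(t))\ge-C\|\mathbf u^{p,*}-\hat{\mathbf u}\|_1.$$

Letting $p\to\infty$ shows that $\hat{\mathbf u}\in\mathcal F$. By (4.1) and Theorem 4.1, $J(\hat{\mathbf u})=\lim J(\mathbf u^{p,*})=J(\mathbf u^*)$. $\square$

**Remark 4.2.** Under the hypotheses of Theorem 4.1, suboptimal controls exist for all large $p$. Indeed, $\mathcal F^p$ is then nonempty. The parameters in (3.1) range over a compact set, so a minimizing sequence has a subsequence converging almost everywhere to a control of the form (3.1). The argument just given shows that this limit is feasible and has cost $J_p^*$.

The second supplement removes the restriction to piecewise continuous controls. Its proof is in the appendix.

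**Theorem 4.3.** Redefine $\mathcal U$ as the set of all measurable functions with values in $\Upsilon$ almost everywhere, and interpret $\mathcal F$, $\mathring{\mathcal F}$, Problem P, and Assumption 4.1 accordingly. Then Theorems 4.1 and 4.2 remain true, and in Theorem 4.2 the limit $\hat{\mathbf u}$ need not be piecewise continuous.

## 5 An example—sampling and averaging

The following example shows why the choice of approximation matters. Let $T=1/2$, $\Upsilon=[-1,1]$, and

$$\dot x(t)=u(t),\qquad x(0)=0,\qquad h(x,u)=u^2-x^2-\tfrac14.$$

Every trajectory satisfies $|x(t)|\le1/2$. Hence each control with values in $\{-1,1\}$ is strictly feasible, with $h\ge1/2$.

Let $u=1$ on $[0,1/4)$ and $u=-1$ on $[1/4,1/2]$. On the uniform grid with $p$ odd, the average of $u$ over the middle subinterval is $0$, which gives $h\le-1/4$ there. Averaging thus destroys feasibility for arbitrarily large $p$, unless the grid is adapted to the jump. The sampled controls $v^p$ take only the values $\pm1$ and are feasible for every $p$.

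Now let $u$ be measurable, with values in $\{-1,1\}$, and suppose that it takes each value on a set of positive measure in every interval. Every piecewise constant control is at essential supremum distance at least $1$ from $u$, so no choice of grid gives uniform approximation. The sampled controls are nevertheless feasible.

## Conclusion

We have proved the cost convergence theorem of Loxton et al. (2009), under its original assumptions, from a single Gronwall lemma. A sampled control uses only values that the original control takes at nearby times, so $L^1$ approximation is enough to preserve a strict constraint. This removes the need for uniform approximation and extends the theorem to prescribed grids and measurable controls. As in the original result, we assume that an optimal control exists and that Assumption 4.1 holds, and we obtain no rate of convergence.

## Appendix

**Proof of Theorem 4.3.** The proofs of Lemma 4.1 and Theorem 4.2 apply unchanged, since an almost everywhere limit of measurable functions is measurable. In the proof of Theorem 4.1, piecewise continuity was used only for (4.3). We recover (4.3) by choosing the points $s_i$ suitably.

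The function $s\mapsto\int_{\mathcal I_i}\|\mathbf u(s)-\mathbf u(t)\|\,dt$ is at most its mean over $\mathcal I_i$ on a subset of $\mathcal I_i$ of positive measure. This subset meets $\mathcal E$, and we pick $s_i$ in the intersection. Let $\mathcal I^p(t)$ be the subinterval containing $t$, and let $|\mathcal I^p(t)|$ be its length. Summing over $i$ and using Fubini's theorem gives

$$\|\mathbf v^p-\mathbf u\|_1\le\int_0^T\left(\frac1{|\mathcal I^p(t)|}\int_{\mathcal I^p(t)}\|\mathbf u(s)-\mathbf u(t)\|\,ds\right)dt.$$

For almost every $t$, the expression in parentheses is bounded by the diameter of $\Upsilon$ and tends to zero by Lebesgue's differentiation theorem. Bounded convergence gives (4.3). $\square$
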